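\documentclass[authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\TOC}[1]{\ensuremath{\mathrm{TOC}_{#1}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\begin{frontmatter}

\title{Nonlinear Reduced-Bias Extreme Value Index Estimators: A Necessary and Sufficient Third-Order Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reduced-bias estimators of a positive extreme value index are usually studied under a third-order expansion of the tail quantile function. Under this assumption, Henriques-Rodrigues, Caeiro and Gomes recently stated an asymptotic representation for nonlinear reduced-bias estimators based on power means and Lehmer means of order $p$. We identify the condition that governs this representation: a three-term expansion of one fractional moment of the log-excesses, whose order depends on $p$. Within Hall's second-order class the condition is sufficient for every $p\ne0$ for which the estimators are defined, with stable limits for the smallest orders. It is also necessary, subject for some orders to the derivative of the distribution function being positive almost everywhere in the tail. For Lehmer means with $p>1$ it is strictly weaker than the classical condition. For Lehmer means with $p<1$ and power means with $p\le0$, the classical condition is not sufficient. We also give one estimator that needs no knowledge of the higher-order parameters and has a centred normal limit at the optimal levels under any of the new conditions. For common models of counts and rounded data, its rate is better than that of the corrected Hill and power mean estimators by a power of the sample size.
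\end{abstract}
\end{frontmatter}

\section{Introduction and theoretical framework}

The extreme value index (EVI) $\xi>0$ of a heavy-tailed distribution determines how fast the probability of a large observation decays, and estimates of extreme quantiles depend on it. The standard estimator, due to \citet{hill}, averages the log-excesses over the $(k+1)$-th largest of $n$ observations. Its bias is of order $A(n/k)$, where $A$ measures the distance from an exact Pareto tail.

\citet{cgp} removed this term by a multiplicative correction that leaves the asymptotic variance unchanged. The remaining bias was analysed by \citet{cgh}, and a nonlinear correction was proposed by \citet{cabral}. The average can also be replaced by a power mean \citep{gm,segers01,hcg24} or a Lehmer mean \citep{penalva} of order $p$. \citet{hcg} combined these ideas in their nonlinear reduced-bias (NRB) estimators. Their Theorem~4.3 states that, under the classical third-order condition and with known second-order parameters,
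\begin{equation}\label{eq:source}
\widehat\xi^{\,\rm NRB\bullet}(p,k)\overset d=\xi+\frac{\sigma_\bullet}{\sqrt k}Z_k+b_{\rm NRB\bullet}A^2(n/k)(1+o_p(1)),
\end{equation}
with $Z_k$ asymptotically standard normal. The stated range is $p>-1/2$ for power means ($\bullet={\rm PM}$) and $p>1/2$ for Lehmer means ($\bullet={\rm L}$), although the authors note that negative $p$ is still being studied. The hypothesis is the same for every $p$, and it excludes the usual models for heavy-tailed counts.

The aim of this paper is to find the distributions for which \eqref{eq:source} is true. We introduce conditions \TOC{q}, $q>-1$, which become strictly weaker as $q$ increases and reduce to the classical one at $q=0$. Theorem~\ref{th:main} shows that the right condition is \TOC{p-1} for Lehmer means and \TOC{\min(p,0)} for power means with $p\neq0$. It covers all $p>0$ and all $p>-1$, respectively. Its converse part has two limitations: it assumes $F'>0$ almost everywhere in the tail when $0<|q|<1$, and it omits the power mean of order zero. Theorem~\ref{th:smooth} then dispenses with the second-order condition and with knowledge of $q$ and of the higher-order parameters.

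The closest earlier converse results concern the uncorrected Hill estimator. \citet{mason} showed that its consistency characterizes regular variation. \citet{geluk} related its asymptotic normality with non-zero mean to second-order regular variation under a von Mises condition, and \citet{segers02} proved Abelian and Tauberian theorems for its bias. Stable limits for a different family, the means of order $p$ of the relative excesses, appear in \citet{ghp}. The difficulties of the Hill estimator with integer data are studied by \citet{matsui}.

\subsection{Background and a scale of third-order conditions}

Let $X_1,\dots,X_n$ be independent copies of $X$, with distribution function $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$, and let $U(t)=F^{\leftarrow}(1-1/t)$. A sequence $k=k_n$ is intermediate if $k\to\infty$ and $k/n\to0$. For constants $\xi,C>0$, $\rho<0$, $\beta\ne0$ and $\delta\in\mathbb R$, put
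\[
A(t)=\xi\beta t^\rho,\qquad Y=\frac1\xi\log\frac XC,\qquad L(v)=\frac1\xi\log\frac{U(e^v)}C,\qquad \vartheta_j=\frac1{1-j\rho},
\]
with $Y=-\infty$ if $X\le0$. The second- and third-order conditions for the class of \citet{hw} are, as $v\to\infty$,
\begin{align}
L(v)&=v+\frac\beta\rho e^{\rho v}+o(e^{\rho v}),\tag{SOC}\\
L(v)&=v+\frac\beta\rho e^{\rho v}+\frac{\delta\beta^2}{2\rho}e^{2\rho v}+o(e^{2\rho v}).\tag{TOC}
\end{align}
The SOC defines the parameters $(\rho,\beta)$ used in the bias correction. The TOC is the integrated form of the hypothesis of \citet{hcg}, whose third-order auxiliary function is $\delta A/\xi$.

For $q>-1$ define
\begin{align*}
\phi_q(y)&=\frac{e^y}{\Gamma(q+1)}\,\E\big[(Y-y)^q;\,Y>y\big]\in[0,\infty],\\
\phi_q^*(y)&=1+c_1\vartheta_1^qe^{\rho y}+c_2\vartheta_2^qe^{2\rho y},\qquad
c_1=\frac\beta\rho,\quad c_2=\beta^2\,\frac{1+(\delta-2)\rho}{2\rho^2},
\end{align*}
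and $R_q=\phi_q-\phi_q^*$. We say that \TOC{q} holds if
\[
R_q(y)=o(e^{2\rho y}),\qquad y\to\infty.
\]
Thus \TOC{q} holds for some $(C,\beta,\delta)$ exactly when
\begin{equation}\label{eq:plain}
\E\big[\log^q(X/x);\,X>x\big]=x^{-1/\xi}\big\{d_0+d_1x^{\rho/\xi}+d_2x^{2\rho/\xi}+o(x^{2\rho/\xi})\big\}
\end{equation}
for some $d_0>0$, $d_1\ne0$ and $d_2\in\mathbb R$.

The conditions are linked by the gamma averages
\[
J_af(y)=\frac1{\Gamma(a)}\int_0^\infty f(y+x)x^{a-1}e^{-x}\,dx,\qquad a>0.
\]
The operator $J_a$ is positive and multiplies $e^{j\rho y}$ by $\vartheta_j^a$. The gamma density is decreasing for $a<1$ and has bounded variation for $a\ge1$. Bounding its $L^1$ distance from a translate gives
\begin{equation}\label{eq:holder}
|J_af(y+x)-J_af(y)|\le Kx^{\min(a,1)}\sup_{t\ge y}|f(t)|,\qquad x>0.
\end{equation}
Here and below $K$ is a finite constant that may change from line to line.

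\begin{lemma}\label{lem:basic}
\textup{(a)} $R_{q+a}=J_aR_q$. Hence \TOC{q} implies \TOC{q'} for $q'>q$, with the same constants.

\textup{(b)} The SOC is equivalent to $R_0(y)=o(e^{\rho y})$, and the TOC to \TOC{0}.

\textup{(c)} Each \TOC{q} implies $L(v)-v\to0$.
\end{lemma}

\begin{proof}
(a) Tonelli's theorem and the beta integral give $\phi_{q+a}=J_a\phi_q$, and also $\phi^*_{q+a}=J_a\phi^*_q$.

(b) The non-decreasing functions $L(v)$ and $y-\log\phi_0(y)$ are generalized inverses of each other. Bounding either of them by smooth increasing functions shows that a remainder $o(e^{j\rho v})$ corresponds to a remainder $o(e^{j\rho y})$. The inverse of the explicit part of the TOC satisfies
\[
y-v=\frac\beta\rho e^{\rho y}+\frac{(\delta-2)\beta^2}{2\rho}e^{2\rho y}+O(e^{3\rho y})=\log\phi_0^*(y)+O(e^{3\rho y}).
\]

(c) For integers $j\ge0$, the function $m_j(y)=e^{-y}\phi_j(y)$ is non-increasing and $m_{j+1}(y)=\int_y^\infty m_j$. So $m_j$ lies between the forward and backward difference quotients of $-m_{j+1}$, and $m_{j+1}(y)\sim e^{-y}$ implies $m_j(y)\sim e^{-y}$. Start from an integer above $q$ and descend to $j=0$.
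\end{proof}

Section~\ref{sec:classes} expands the generalized mean estimators, and Section~\ref{sec:rb} defines the bias corrections. Section~\ref{sec:asymp} contains the main theorems and a comparison at optimal levels. Section~\ref{sec:concl} lists open questions.

\section{General classes of EVI-estimators}\label{sec:classes}

\subsection{Power mean and Lehmer mean estimators}

Let $V_{ik}=\log X_{n-i+1:n}-\log X_{n-k:n}$ and $M^{(q)}=k^{-1}\sum_{i=1}^kV_{ik}^q$, with $M^{(0)}=1$, $0^q=\infty$ for $q<0$, and $0/0=0$. The estimators are
\[
\widehat\xi^{\,\rm PM}(p,k)=\Big(\frac{M^{(p)}}{\Gamma(p+1)}\Big)^{1/p}\quad(p>-1),\qquad
\widehat\xi^{\,\rm L}(p,k)=\frac{M^{(p)}}{pM^{(p-1)}}\quad(p>0).
\]
At $p=0$, $\widehat\xi^{\,\rm PM}=\exp(\gamma+k^{-1}\sum_i\log V_{ik})$, where $\gamma$ is Euler's constant. Both classes give the Hill estimator at $p=1$, and we treat that case as a power mean. Put
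\[
q_{\rm PM}=\min(p,0),\qquad q_{\rm L}=p-1.
\]
To write the bias coefficients, let
\[
g_q=\frac{\vartheta_1^q-1}\rho,\qquad
h_q=\frac{1+(\delta-2)\rho}{2\rho^2}(\vartheta_2^q-1)-\frac{1-\rho}\rho\,g_q,
\]
and, taking limits at $p=0$,
\begin{align*}
b_{\rm PM}&=\frac{g_p}p,&\xi b'_{\rm PM}&=\frac{h_p}p+\frac{1-p}2\,b_{\rm PM}^2,\\
b_{\rm L}&=g_p-g_{p-1}=\vartheta_1^p,&\xi b'_{\rm L}&=h_p-h_{p-1}-g_{p-1}b_{\rm L}.
\end{align*}
These are the coefficients of \citet{hcg}, rearranged. In both classes $b'_\bullet$ is an affine function of $\delta$ with non-zero slope.

\subsection{Random and deterministic parts of the error}

We may take $X_i=U(e^{E_i})$ with independent standard exponential $E_i$. Let $v_n=E_{n-k:n}$, so that $v_n=\log(n/k)+O_p(k^{-1/2})$. The $k$ excesses of the $E_i$ over $v_n$, in random order, are independent standard exponential variables $\eta_1,\dots,\eta_k$, independent of $v_n$. The log-excesses are the numbers $\xi V_i$, where $V_i=L(v_n+\eta_i)-L(v_n)$. For $q\ne0$ put
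\[
\widehat\mu_q=\frac{\sum_iV_i^q}{k\,\Gamma(q+1)},\qquad
\mu_q(v)=\frac{\E\{L(v+\eta_1)-L(v)\}^q}{\Gamma(q+1)},\qquad
S_q=\frac{\sum_i\eta_i^q}{k\,\Gamma(q+1)}-1.
\]
The classical limit theorems for sums \citep[Chapter XVII]{feller} give $S_q=O_p(r_k)$, where
\[
r_k=r_k(q)=\begin{cases}k^{-1/2},&q>-1/2,\\ (k^{-1}\log k)^{1/2},&q=-1/2,\\ k^{-1-q},&-1<q<-1/2.\end{cases}
\]

\begin{lemma}\label{lem:random}
Let $k$ be intermediate.

\textup{(a)} If $q>0$ and $L(v)-v\to0$, then $\widehat\mu_q=\mu_q(v_n)+S_q+o_p(k^{-1/2})$.

\textup{(b)} If $-1<q<0$ and \TOC{q} holds, then $F$ is eventually continuous and
\[
\widehat\mu_q=\mu_q(v_n)+S_q+o_p\big(r_k+A^2(n/k)\big).
\]
\end{lemma}

\begin{proof}
We condition on $v_n=v$, with $v$ large, and drop the index $i$.

(a) As $v\to\infty$, $V-\eta\to0$ uniformly, so $\E(V^q-\eta^q)^2\to0$. Apply Chebyshev's inequality.

(b) Put $s=-q$, $y=L(v)$, $z=e^{\rho y}$ and $\eps=\sup_{t\ge y}|R_q(t)|=o(z^2)$. Since $R_0=J_sR_q$, \eqref{eq:holder} shows that $\phi_0$, and hence $F$, is eventually continuous. Therefore $\eta=V-\log\phi_0(y+V)+\log\phi_0(y)$, and \eqref{eq:holder} gives a constant $K_0$ with
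\begin{equation}\label{eq:etaV}
|\eta-V|\le K_0(zV+\eps V^s).
\end{equation}
We may assume $K_0z\le1/4$. We claim that
\begin{equation}\label{eq:couple}
|V^{-s}-\eta^{-s}|\le K\Big(z\eta^{-s}+\frac\eps\eta\Big),\qquad V^{1-s}\le K(\eta^{1-s}+\eps).
\end{equation}
If $K_0\eps V^s\le V/4$, then $V/2\le\eta\le3V/2$, and \eqref{eq:couple} follows from \eqref{eq:etaV} and the mean value theorem. Otherwise $V^{1-s}<4K_0\eps$ and $\eta\le6K_0\eps V^s$. Then $\eta^{1-s}\le6K_0\eps$, so both $V^{-s}$ and $\eta^{-s}$ are at most $6K_0\eps/\eta$. This proves the claim.

The bound $\eps/\eta$ is not integrable, so the smallest excesses need a separate estimate. For $x>0$ let
\[
\pi_x(u)=\frac{\sin\pi s}\pi\,\frac{x^{1-s}}{u^{1-s}(u+x)},\qquad u>0.
\]
This is the overshoot density of renewal theory \citep[Section XIV.3]{feller}. It integrates to one, and a beta integral gives $\int_0^t(t-u)^{-s}\pi_x(u)\,du=(t+x)^{-s}$ for $t>0$. By Tonelli's theorem, for any $F$ and any $y$,
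\begin{equation}\label{eq:arcsine}
\frac{e^y}{\Gamma(1-s)}\E\big[(Y-y+x)^{-s};\,Y>y\big]=\int_0^\infty e^{-u}\phi_{-s}(y+u)\pi_x(u)\,du.
\end{equation}
Subtract both sides from $\phi_{-s}(y)$. On the left use $t^{-s}-(t+x)^{-s}\ge(1-2^{-s})t^{-s}$ for $t\le x$. On the right use $|\phi_{-s}(y)-e^{-u}\phi_{-s}(y+u)|\le K\min(u,1)+2\eps$. Since $V$ has the law of $Y-y$ given $Y>y$, we obtain
\[
\E[V^{-s};\,V\le x]\le K(x^{1-s}+\eps).
\]
Let $D=V^{-s}-\eta^{-s}$ and fix $t\in(0,1)$. The variable $V$ is a non-decreasing function of $\eta$. Taking for $x$ its value at $\eta=t/k$, and using the second bound in \eqref{eq:couple},
\[
\E[\,|D|;\,\eta\le t/k]\le K\{(t/k)^{1-s}+\eps\}\le K(t^{1-s}r_k+\eps),
\]
with $K$ independent of $t$. The first bound in \eqref{eq:couple} gives
\[
\operatorname{Var}\Big(\frac1k\sum_iD_i\mathbf 1\{\eta_i>t/k\}\Big)\le K_t(z^2r_k^2+\eps^2).
\]
With probability at least $1-t$, all the $\eta_i$ exceed $t/k$. Let $n\to\infty$ and then $t\downarrow0$.
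\end{proof}

The deterministic counterpart of $\widehat\xi^{\,\bullet}/\xi$ is $T=\mu_p^{1/p}$ for power means and $T=\mu_p/\mu_{p-1}$ for Lehmer means. With $\alpha=\beta e^{\rho v}$ and $y=L(v)$, put
\[
T^*(v)=1+b_\bullet\alpha+\xi b'_\bullet\alpha^2,\qquad \widetilde R(v)=e^{y-v}-\phi_0^*(y),
\]
\[
\Delta(v)=\begin{cases}\{R_p(y)-\widetilde R(v)\}/p,&\bullet={\rm PM},\\ R_p(y)-R_{p-1}(y),&\bullet={\rm L}.\end{cases}
\]
Since $\P(Y>y)\le e^{-v}\le\P(Y\ge y)$, we have $R_0(y)\le\widetilde R(v)\le R_0(y-)$.

\begin{lemma}\label{lem:det}
Assume the SOC, and let $p\ne0$ and $\delta\in\mathbb R$. If $q_\bullet\ge0$, then
\begin{equation}\label{eq:det}
T(v)=T^*(v)+\Delta(v)+o(\alpha^2),\qquad v\to\infty.
\end{equation}
Let $q_\bullet<0$ and let $F$ be eventually continuous. Along any sequence $v\to\infty$, the relations $R_{q_\bullet}(y)=o(\alpha)$ and $T(v)=T^*(v)+o(\alpha)$ are then equivalent, and they imply \eqref{eq:det}.
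\end{lemma}

\begin{proof}
For each order $q$ that occurs in $T$,
\[
\mu_q(v)=e^{v-y}\phi_q(y)=\frac{\phi_q^*(y)+R_q(y)}{\phi_0^*(y)+\widetilde R(v)}.
\]
The SOC gives $\beta e^{\rho y}=\alpha+\alpha^2+o(\alpha^2)$, whence $\phi_q^*(y)/\phi_0^*(y)=1+g_q\alpha+h_q\alpha^2+o(\alpha^2)$. It also gives $\widetilde R(v)=o(\alpha)$, and $R_q(y)=o(\alpha)$ for $q>0$. For $q<0$, it follows that $R_q(y)=o(\alpha)$ if and only if $\mu_q(v)=1+g_q\alpha+o(\alpha)$, which is the stated equivalence. Whenever $R_q(y)=o(\alpha)$,
\[
\mu_q(v)=1+g_q\alpha+h_q\alpha^2+R_q(y)-\widetilde R(v)+o(\alpha^2).
\]
Expand $T$ to second order. Every product that contains a remainder is $o(\alpha^2)$, and \eqref{eq:det} follows.
\end{proof}

\section{Bias reduction in EVI estimation}\label{sec:rb}

\subsection{Nonlinear corrections with known second-order parameters}

The NRB estimators of \citet{hcg} and their bias coefficients are
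\begin{equation}\label{eq:nrb}
\widehat\xi^{\,\rm NRB\bullet}(p,k)=\widehat\xi^{\,\bullet}(p,k)\big[2-\exp\{b_\bullet\beta(n/k)^\rho\}\big],\qquad
b_{\rm NRB\bullet}=b'_\bullet-\frac{3b_\bullet^2}{2\xi}.
\end{equation}
We use these formulas for every $p$ for which $\widehat\xi^{\,\bullet}$ is defined.

\subsection{A smoothed Lehmer estimator with unknown parameters}

Fix an integer $m\ge3$ and a $C^\infty$ probability density $\kappa$ with compact support in an interval $(0,\omega)$. Let $e_j(x)=x^j\mathbf 1\{x>0\}/j!$ and
\[
N_j=\frac1k\sum_{i=1}^k(\kappa*e_j)(V_{ik}),\qquad \ell_j=\frac{N_j}{N_{j-1}},\qquad
\widehat\vartheta=\frac{\ell_2-\ell_3}{\ell_1-\ell_2}.
\]
So $\ell_j$ is a Lehmer estimator whose numerator and denominator are averaged over the threshold. For $\vartheta\in(0,1)$, let $P_\vartheta(z)=\sum_{j=0}^mw_j(\vartheta)z^j$ minimize $\|P\|^2=(2\pi)^{-1}\int_0^{2\pi}|P(1+e^{i\theta})|^2d\theta$ among the real polynomials of degree at most $m$ with
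\begin{equation}\label{eq:constraints}
P(1)=1,\qquad P(\vartheta)=P'(\vartheta)=P\Big(\frac{\vartheta}{2-\vartheta}\Big)=0.
\end{equation}
The constraints are linearly independent, so the $w_j$ are unique and continuous in $\vartheta$. Note that $\vartheta_1/(2-\vartheta_1)=\vartheta_2$. Define
\begin{equation}\label{eq:SL}
\widehat\xi^{\,\rm SL}(k)=\frac{\sum_{j=0}^mw_j(\widehat\vartheta)\,\ell_1^{-j}N_{j+1}}{\sum_{j=0}^mw_j(\widehat\vartheta)\,\ell_1^{-j}N_j},
\end{equation}
and use the Hill estimator if $\widehat\vartheta\notin(0,1)$ or a denominator vanishes.

The ingredients have precedents. \citet{rs} average the Hill estimator over $k$, and \citet{voitalov} smooth integer data by adding noise. The ratio $\widehat\vartheta$ follows the idea of \citet{fgh}. Eliminating several bias terms, and the derivative of the first with respect to $\rho$, is done by \citet{zhou} under an expansion of the density; see also \citet{fh}. What is new here is validity under \TOC{q} for arbitrary $q$.

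\section{Asymptotic results}\label{sec:asymp}

Put $W_k^{\rm PM}=S_p/p$, read as $\gamma+k^{-1}\sum_i\log\eta_i$ at $p=0$, and $W_k^{\rm L}=S_p-S_{p-1}$. Their laws do not depend on $F$. With $q=q_\bullet$ and $r_k=r_k(q)$, the limit theorems for sums show that $W_k^\bullet/r_k$ converges in distribution, as follows.
\begin{itemize}
\item If $q>-1/2$, the limit is centred normal with the variance $\sigma^2_\bullet/\xi^2$ of \eqref{eq:source}. This is $p^{-2}\{\Gamma(2p+1)/\Gamma^2(p+1)-1\}$ for PM ($\pi^2/6$ at $p=0$) and $\Gamma(2p-1)/\Gamma^2(p)$ for L.
\item If $q=-1/2$, it is centred normal with variance $4/\pi$ for PM and $1/\pi$ for L.
\item If $q<-1/2$, it is $\mathcal S/\{q\Gamma(q+1)\}$ for PM and $-\mathcal S/\Gamma(q+1)$ for L. Here $\mathcal S$ is stable of index $1/|q|$, with $\log\E e^{it\mathcal S}=\int_0^\infty(e^{itx^q}-1-itx^q)\,dx$.
\end{itemize}

\begin{theorem}\label{th:main}
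Assume the SOC. Let $p>-1$, $p\ne0$, for $\bullet={\rm PM}$, or $p>0$ for $\bullet={\rm L}$, and put $q=q_\bullet$.

\smallskip\noindent\textbf{(i) Sufficiency.} If \TOC{q} holds, then for every intermediate $k$
\begin{equation}\label{eq:main}
\widehat\xi^{\,\rm NRB\bullet}(p,k)=\xi+\xi W_k^\bullet+b_{\rm NRB\bullet}A^2(n/k)+o_p\big(r_k+A^2(n/k)\big).
\end{equation}
For the power mean with $p=0$, \eqref{eq:main} holds if \TOC{q'} holds for some $q'<0$.

\smallskip\noindent\textbf{(ii) Necessity.} Suppose that, for some $b\in\mathbb R$,
\begin{equation}\label{eq:hyp}
\frac{\widehat\xi^{\,\rm NRB\bullet}(p,k)-\xi}{A^2(n/k)}\overset p\longrightarrow b
\end{equation}
for every intermediate $k$ with $r_k=o(A^2(n/k))$. If $0<|q|<1$, suppose also that $F'(x)>0$ for almost all large $x$. Then \TOC{q} holds, with the unique $\delta$ for which $b_{\rm NRB\bullet}=b$.
\end{theorem}

Both \eqref{eq:source} and \eqref{eq:main} imply \eqref{eq:hyp}. The assumption on $F'$ does not require $F$ to be continuous.

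\begin{proof}[Proof of (i)]
Write $A=A(n/k)$ and first let $p\ne0$. By Lemma~\ref{lem:basic}, \TOC{q} gives $\Delta(v)=o(e^{2\rho v})$. The moments $\mu_\cdot(v_n)$ tend to one, so Lemma~\ref{lem:random}, the mean value theorem and Lemma~\ref{lem:det} yield
\begin{equation}\label{eq:uncorrected}
\widehat\xi^{\,\bullet}(p,k)/\xi=T^*(v_n)+W_k^\bullet+o_p(r_k+A^2).
\end{equation}
Since $\beta e^{\rho v_n}=(A/\xi)\{1+O_p(k^{-1/2})\}$, we may replace $v_n$ by $\log(n/k)$. The correction factor in \eqref{eq:nrb} equals $1-b_\bullet A/\xi-b_\bullet^2A^2/(2\xi^2)+O(A^3)$. Multiplying the two expansions proves \eqref{eq:main}.

For $p=0$, assume \TOC{-s} with $0<s<1$. By \eqref{eq:etaV}, $V\to\eta$ as $v\to\infty$ and $|\log V|\le K(1+|\log\eta|)$. Hence $\E(\log V-\log\eta)^2\to0$, and
\[
\log(\widehat\xi^{\,\rm PM}/\xi)=\gamma+\E[\log V_1\mid v_n]+W_k^{\rm PM}+o_p(k^{-1/2}).
\]
Given $v_n=v$, the sum of the first two terms is $\partial_p\phi_p(y)|_{p=0}/\phi_0(y)$. We have $R_p=J_{p+s}R_{-s}$, and the derivative of the gamma density in its shape parameter is integrable. So $\partial_pR_p(y)|_{p=0}=o(e^{2\rho y})$. Expanding as in Lemma~\ref{lem:det}, that sum equals $\alpha\,\partial_pg_p|_{p=0}+\alpha^2\,\partial_ph_p|_{p=0}+o(\alpha^2)$. Exponentiation gives \eqref{eq:uncorrected}.
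\end{proof}

\begin{proof}[Proof of (ii)]
Choose $\delta$ with $b_{\rm NRB\bullet}=b$. After division by the correction factor, \eqref{eq:hyp} reads
\begin{equation}\label{eq:hyp2}
\widehat\xi^{\,\bullet}(p,k)/\xi=T^*(\log(n/k))+o_p(A^2(n/k)).
\end{equation}

\emph{Step 1: from the estimator to $T$.} Let $\widehat T_k(v)$ be the statistic $\widehat\xi^{\,\bullet}/\xi$ computed from the variables $L(v+\eta_i)-L(v)$, and let $d(x,x')=\min(|x-x'|,1)$. By the law of large numbers, $f_k(v)=\E\,d(\widehat T_k(v),T(v))\to0$ for every large $v$. This includes the case of an infinite negative moment, where $T(v)=0$.

Let $I$ be a compact interval of large numbers, and for $v\in I$ take $n=\lceil ke^v\rceil$. The variable $e^{-v_n}$ has the beta law with parameters $(k+1,n-k)$. Uniformly on $I$, therefore, $v_n$ has density at most $K\sqrt k$ and $\E(v_n-v)^2\le K/k$. For each $M>0$,
\begin{multline*}
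\int_I\E\,d\big(\widehat T_k(v_n),T(v)\big)\,dv\le\frac K{M^2}\\
+K\sqrt k\int_{|u|\le M/\sqrt k}\int_I\big\{f_k(v+u)+d(T(v+u),T(v))\big\}\,dv\,du.
\end{multline*}
The last term tends to zero, by dominated convergence and continuity of translation in measure. So the left side tends to zero. Hence there is a set $\mathcal G$, containing almost all large $v$, such that for $v\in\mathcal G$ we have $\widehat T_k(v_n)\to T(v)$ in probability along a subsequence of $k$.

Take any $u_j\to\infty$ in $\mathcal G$. Choose $k_j$ so large that $n_j=\lceil k_je^{u_j}\rceil$ increases, $r_{k_j}\le e^{3\rho u_j}$, and $|\widehat\xi^{\,\bullet}/\xi-T(u_j)|\le e^{3\rho u_j}$ with probability at least $1-1/j$ at $(n_j,k_j)$. For all other $n$ let $k=\lfloor n/\log n\rfloor$. Then \eqref{eq:hyp2} applies to this sequence, and $|\log(n_j/k_j)-u_j|\le1/k_j\le e^{3\rho u_j}$. We conclude that
\[
T(v)=T^*(v)+o(e^{2\rho v}),\qquad v\to\infty,\ v\in\mathcal G.
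\]
If $q<0$, an atom of $F$ makes $T$ vanish on an interval, so $F$ is eventually continuous. In all cases Lemma~\ref{lem:det} now gives
\begin{equation}\label{eq:Delta}
\Delta(v)=o(e^{2\rho v}),\qquad v\to\infty,\ v\in\mathcal G.
\end{equation}

\emph{Step 2: from quantiles to almost all $y$.} Let $a=1$ for Lehmer means and $a=|p|$ for power means. We show that, outside a Lebesgue null set,
\begin{equation}\label{eq:renewal}
R_q(y)-R_{q+a}(y)=o(e^{2\rho y}).
\end{equation}

Let $0<|q|<1$. By \eqref{eq:Delta}, relation \eqref{eq:renewal} holds outside a null set for the law of $Y$. Since $F'>0$ almost everywhere in the tail, the tail of such a set is Lebesgue null.

Let $q\ge1$. By the SOC, every large $y$ is within $o(e^{\rho y})$ of a point of $L(\mathcal G)$. By \eqref{eq:holder} applied to $R_0$, the functions $R_q$ and $R_{q+1}$ have Lipschitz constants $o(e^{\rho y})$ on $[y-1,\infty)$. So \eqref{eq:Delta} implies \eqref{eq:renewal}.

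Let $q=0$, so that the estimator is a power mean with $p>0$. Then \eqref{eq:Delta} says that, along $\mathcal G$,
\[
\Psi(L(v))=e^{-v}\{1+o(e^{2\rho v})\},\qquad\text{where }\Psi(y)=e^{-y}\{\phi_0^*(y)+R_p(y)\}.
\]
We can write $\Psi(y)=\int_y^\infty e^{-t}\phi_{p-1}(t)\,dt+e^{-y}\{\phi_0^*(y)-\phi_p^*(y)\}$. The event $1<Y-t\le2$ shows that $\phi_{p-1}(t)$ is eventually bounded away from zero, and the second term has derivative $o(e^{-y})$. Thus $\Psi$ is eventually decreasing. Given $y$, let $v_0=-\log\P(Y>y)$. Then $L(v)\le y$ for $v<v_0$ and $L(v)\ge y$ for $v>v_0$. Letting $v\to v_0$ through $\mathcal G$ from both sides gives $\Psi(y)=\P(Y>y)\{1+o(e^{2\rho y})\}$, which is \eqref{eq:renewal}.

\emph{Step 3: solving \eqref{eq:renewal}.} Put $\Omega(y)=\esssup_{t\ge y}e^{-\rho t}|R_q(t)|$. As $q+a\ge0$, the SOC gives $R_{q+a}(t)=o(e^{\rho t})$. So $\Omega(y)$ is finite for large $y$, by \eqref{eq:renewal}. Since $R_{q+a}=J_aR_q$, relation \eqref{eq:renewal} also gives
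\[
\Omega(y)\le\vartheta_1^a\,\Omega(y)+o(e^{\rho y}).
\]
Because $\vartheta_1^a<1$, we get $\Omega(y)=o(e^{\rho y})$, and so $\esssup_{t\ge y}|R_q(t)|=o(e^{2\rho y})$.

It remains to see that this essential supremum bounds $|R_q(y)|$. For $q\ge0$ this follows from right-continuity. For $q<0$, let $x\downarrow0$ in \eqref{eq:arcsine}. The left side increases to $\phi_q(y)$. On the right, the contribution of $\phi_q^*$ tends to $\phi_q^*(y)$, and that of $R_q$ is bounded by the essential supremum.
\end{proof}

\begin{remark}
Only the first three Taylor coefficients of $2-e^x$ were used. The theorem therefore holds for any correction $1-x+cx^2+o(x^2)$, evaluated at $x=b_\bullet\beta(n/k)^\rho$, with bias coefficient $b'_\bullet-(1-c)b_\bullet^2/\xi$. This includes the linear corrections of \citet{cgp} and \citet{hcg24}.
\end{remark}

We next show that the conditions are all different. For $w>0$ and $q>-1$, rotation of the path to the positive imaginary axis and Watson's lemma give
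\begin{equation}\label{eq:watson}
\int_0^\infty\frac{\log^q(1+t)}{(1+t)^{1+w}}\,e^{i\lambda t}\,dt\sim\Gamma(q+1)e^{i\pi(q+1)/2}\lambda^{-q-1},\qquad\lambda\to\infty.
\end{equation}

\begin{proposition}\label{prop:strict}
For all $(\xi,\rho,\beta,\delta)$ and $q_0>-1$ there is a distribution with a positive $C^\infty$ density in the tail that satisfies the SOC, satisfies \TOC{q} for $q>q_0$, and satisfies \TOC{q} for no value of $\delta$ when $q\le q_0$.
\end{proposition}

\begin{proof}
Take $0<c<|\rho|/(1+q_0)$ and $c'=2|\rho|-c(1+q_0)>|\rho|$. For large $y$, let $Y$ have the density $e^{-y}\{\phi^*_{-1}(y)+e^{-c'y}\cos(e^{cy})\}$. Then $R_q$ is obtained by applying $J_{q+1}$ to $e^{-c'y}\cos(e^{cy})$. In particular $R_0(y)=o(e^{\rho y})$. Substitute $t=e^{cx}-1$ in the integral and use \eqref{eq:watson} with $\lambda=e^{cy}$. This gives
\[
e^{-2\rho y}R_q(y)=c^{-q-1}e^{c(q_0-q)y}\big\{\cos\big(e^{cy}+\pi(q+1)/2\big)+o(1)\big\}.
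\]
The right side tends to zero if $q>q_0$ and has no limit otherwise. Changing $\delta$ only adds a constant to it.
\end{proof}

\begin{corollary}\label{cor:range}
The TOC implies \eqref{eq:main} if and only if $p>0$ for power means, and if and only if $p\ge1$ for Lehmer means. For Lehmer means with $p>1$, \eqref{eq:main} also holds for distributions that violate the TOC.
\end{corollary}

\begin{proof}
If $p\neq0$ and $q_\bullet\ge0$, use Lemma~\ref{lem:basic} and Theorem~\ref{th:main}(i). For the last assertion take $q_0=0$ in Proposition~\ref{prop:strict}. If $q_\bullet<0$, take $q_0=q_\bullet$ and use Theorem~\ref{th:main}(ii). For $p=0$, Step~1 applies with $T(v)=\exp(\gamma+\E\log\{L(v+\eta_1)-L(v)\})$ and shows that \eqref{eq:main} excludes atoms in the tail. Proposition~\ref{prop:count} below, with $\tau<1/2$, gives integer-valued distributions that satisfy the TOC.
\end{proof}

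Thus Theorem~4.3 of \citet{hcg} needs a stronger hypothesis for power means with $-1/2<p\le0$ and for Lehmer means with $1/2<p<1$. We now turn to unknown parameters.

\begin{theorem}\label{th:smooth}
Suppose that \TOC{q} holds for some $q>-1$; the SOC is not assumed. Let $k$ be intermediate, with $\sqrt k\,|A(n/k)|\to\infty$ and $\sqrt k\,A^2(n/k)=O(1)$. Then
\[
\sqrt k\,\big(\widehat\xi^{\,\rm SL}(k)-\xi\big)\overset d\longrightarrow\mathcal N(0,\sigma_{\rm SL}^2),\qquad
\sigma_{\rm SL}^2\le\xi^2e^{\omega/\xi}\|P_{\vartheta_1}\|^2,
\]
where $\sigma^2_{\rm SL}$ depends only on $(\xi,\rho,\kappa,m)$. As $m\to\infty$,
\[
\|P_{\vartheta_1}\|^2\downarrow\Big(\frac{1-\rho}\rho\Big)^4\Big(\frac{1-2\rho}{2\rho}\Big)^2.
\]
\end{theorem}

\begin{proof}
Dividing the log-excesses by $\xi$ and rescaling $\kappa$, we may work with the $V_i$, with target value one and $\kappa$ supported in $(0,\omega/\xi)$. Write $A=A(n/k)$, $y=L(v_n)$ and $\kappa_l=\int e^{(l\rho-1)u}\kappa(u)\,du>0$. By Lemma~\ref{lem:basic}(c) and the proof of Lemma~\ref{lem:random}(a),
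\[
N_j=e^{v_n-y}\int e^{-u}\phi_j(y+u)\kappa(u)\,du+\kappa_0G_j+o_p(k^{-1/2}),
\]
where $G_j=(k\kappa_0)^{-1}\sum_i(\kappa*e_j)(\eta_i)-1$ is centred. Since $e^{-t}R_{j+1}(t)=\int_t^\infty e^{-u}R_j(u)\,du$, repeated integration by parts gives, for a positive integer $l\ge q$,
\[
\int e^{-u}R_j(y+u)\kappa(u)\,du=\int e^{-u}R_{j+l}(y+u)\kappa^{(l)}(u)\,du=o_p(A^2).
\]
As $e^{v_n-y}\to1$ in probability, it follows that
\begin{equation}\label{eq:Nj}
\frac{N_j}{\kappa_0e^{v_n-y}}=1+\alpha_1\vartheta_1^j+\alpha_2\vartheta_2^j+G_j+o_p(k^{-1/2}),\qquad \alpha_l=\frac{c_l\kappa_l}{\kappa_0}e^{l\rho y}.
\end{equation}
Here $\alpha_1/A$ tends in probability to a non-zero constant, and $\alpha_2=O_p(k^{-1/2})$. Hence $\ell_j=1+\alpha_1(\vartheta_1-1)\vartheta_1^{j-1}+O_p(k^{-1/2})$. Put $\eps_n=1/(\sqrt k|A|)\to0$, and note that $A=O(\eps_n)$. Then $\widehat\vartheta-\vartheta_1$ and $\ell_1-1$ are both $O_p(\eps_n)$.

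Let $Q(z)=P_{\widehat\vartheta}(z/\ell_1)$. By \eqref{eq:constraints}, $Q(1)=1+o_p(1)$, $Q(\vartheta_1)=O_p(\eps_n^2)$ and $Q(\vartheta_2)=O_p(\eps_n)$. Substituting \eqref{eq:Nj} in \eqref{eq:SL},
\begin{multline*}
\{1+o_p(1)\}\big(\widehat\xi^{\,\rm SL}/\xi-1\big)=\sum_{l=1}^2\alpha_l(\vartheta_l-1)Q(\vartheta_l)\\
+\sum_{j=0}^mw_j(\vartheta_1)(G_{j+1}-G_j)+o_p(k^{-1/2}).
\end{multline*}
The first sum is $O_p(\eps_nk^{-1/2})$. The second is the average of the centred variables $(\kappa*\psi)(\eta_i)/\kappa_0$, where $\psi=\sum_jw_j(\vartheta_1)(e_{j+1}-e_j)$. This proves the normal limit.

For the variance, $\E[e_i(\eta)e_j(\eta)]=\binom{i+j}i$. By Pascal's rule, this is also the inner product of $(e_{i+1}-e_i)(\eta)$ and $(e_{j+1}-e_j)(\eta)$. It is moreover the inner product of $z^i$ and $z^j$ for the norm $\|\cdot\|$. Thus $\E\psi^2(\eta-u)=e^{-u}\|P_{\vartheta_1}\|^2$ for $u\ge0$, and Minkowski's inequality gives
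\[
\frac{\sigma_{\rm SL}}\xi\le\frac{\|P_{\vartheta_1}\|}{\kappa_0}\int e^{-u/2}\kappa(u)\,du\le e^{\omega/(2\xi)}\|P_{\vartheta_1}\|.
\]
Finally, $\|P\|$ is the norm of $f(\zeta)=P(1-\zeta)$ in the Hardy space $H^2$ of the unit disc. Let $B$ be the Blaschke product with a double zero at $1-\vartheta_1$ and a simple zero at $1-\vartheta_2$. Under \eqref{eq:constraints},
\[
\|f\|_{H^2}=\|f/B\|_{H^2}\ge|B(0)|^{-1}=(1-\vartheta_1)^{-2}(1-\vartheta_2)^{-1},
\]
with equality for $f=B/B(0)$. The Taylor polynomials of this function converge to it in $H^2$, and they satisfy the four constraints after addition of cubics that tend to zero.
\end{proof}

\subsection{Comparison at optimal levels for integer-valued data}

For $q>-1/2$, the two error terms in \eqref{eq:main} balance when $k\asymp n^{-4\rho/(1-4\rho)}$. The error is then $O_p(n^{2\rho/(1-4\rho)})$, and Theorem~\ref{th:smooth} gives the same rate. We now see which estimators keep this rate when the data are integers.

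\begin{proposition}\label{prop:count}
Let $X$ be integer-valued, with
\[
\P(X=j)=j^{-1-1/\xi}\{a_0+a_1j^{-\tau}+a_2j^{-2\tau}+o(j^{-2\tau})\},\qquad a_0,\tau>0,\ a_1\ne0,
\]
and put $\rho=-\xi\tau$. Then \TOC{q} holds for every $q\ge0$ with $q>2\tau-1$. The SOC holds if and only if $\tau<1$, and the TOC if and only if $\tau<1/2$.
\end{proposition}

\begin{proof}
For $q,w>0$, apply Poisson's summation formula to the continuous function $t^{-1-w}\log^q(t/x)\mathbf 1\{t>x\}$. By \eqref{eq:watson},
\[
\sum_{j>x}j^{-1-w}\log^q(j/x)=\Gamma(q+1)w^{-q-1}x^{-w}\{1+O(x^{-q-1})\}.
\]
For $q=0$ the same formula follows by comparison with an integral. Use it with $w=1/\xi+l\tau$, $l=0,1,2$, the last case also bounding the remainder. This gives \eqref{eq:plain} with an additional relative error $O(x^{-q-1})$, and proves all the positive statements. The negative ones follow because $\phi_0$ has a jump of exact order $1/j$ at the point corresponding to $x=j$.
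\end{proof}

A sample path that oscillates around $\xi$ is accurate at a few unidentified values of $k$. We therefore state the lower bound for a typical $k$ in an arbitrary range.

\begin{proposition}\label{prop:barrier}
Let $X$ be integer-valued with $U(t)\sim Ct^\xi$. Let $p>0$, and use any fixed $\rho<0$ and $\beta$ in \eqref{eq:nrb}. Let $k_0$ be intermediate, and let $k$ be uniform on $\{k_0+1,\dots,2k_0\}$, independently of the sample. Then
\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\P\Big(\big|\widehat\xi^{\,\rm NRBPM}(p,k)-\xi\big|\le\eps\,n^{-\xi/(1+2\xi)}\Big)=0.
\]
\end{proposition}

\begin{proof}
Put $\lambda_n=(k_0/n)^\xi$, so that $n^{-\xi/(1+2\xi)}\le\max(\lambda_n,k_0^{-1/2})$. Passing to subsequences, we have two cases.

Suppose $\lambda_n\le k_0^{-1/2}$. By Lemma~\ref{lem:random}(a), the estimator is a function of $(k,v_n)$ plus $\xi S_p/p+o_p(k_0^{-1/2})$. Given $(k,v_n)$, the variable $\sqrt kS_p$ has a non-degenerate normal limit. So the upper limit is $O(\eps)$.

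Suppose $\lambda_n>k_0^{-1/2}$. With probability tending to one, the thresholds $X_{n-k:n}$, $k_0<k\le2k_0$, are positive integers not exceeding $2C/\lambda_n$. While the threshold stays constant, so does $kM^{(p)}$. The logarithm of the correction factor changes by $o(1/k_0)$ per step in $k$, so the logarithm of the estimator then falls by at least $1/(4pk_0)$ per step. Each value of the threshold thus contributes at most $K\eps\lambda_nk_0+1$ indices with error at most $\eps\lambda_n$. The proportion of such indices is at most $K\{\eps+1/(\lambda_nk_0)\}$, and $\lambda_nk_0\to\infty$.
\end{proof}

For example, take the Burr model with $\xi=1$ and $\rho=-0.8$ from the simulations of \citet{hcg}, and round it to the nearest integer. The probability of $j$ is the density at $j$ times $1+O(j^{-2})$, so Proposition~\ref{prop:count} applies with $\tau=0.8$. Every NRB Lehmer estimator with $p>1.6$ satisfies \eqref{eq:main} and reaches the rate $n^{-8/21}$. The NRB Hill estimator and the NRB power means with $p>0$ are limited to $n^{-1/3}$.

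For the Yule--Simon law, with probabilities proportional to $\Gamma(j)/\Gamma(j+1+1/\xi)$, we have $\tau=1$ and even the SOC fails. The estimator \eqref{eq:SL} reaches $n^{-2\xi/(1+4\xi)}$, against $n^{-\xi/(1+2\xi)}$ in Proposition~\ref{prop:barrier}. For $\xi=1/2$ these rates are $n^{-1/3}$ and $n^{-1/4}$.

\begin{remark}
The assumption on $F'$ in Theorem~\ref{th:main}(ii) cannot simply be deleted for $0<q<1$. Take $2\tau=q+1$ in Proposition~\ref{prop:count}. The non-zero frequencies in Poisson's formula give $R_q=x^{-2\tau}\{\Theta(x)+o(1)\}$ at $x=Ce^{\xi y}$, where $\Theta$ is continuous, non-constant and of period one. So \TOC{q} fails. However, the SOC and \TOC{q+1} hold, and all thresholds are integers, so $\Delta(v)/\alpha^2$ converges. By Lemmas~\ref{lem:random} and~\ref{lem:det}, \eqref{eq:hyp} holds for the Lehmer mean of order $q+1$.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

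The order $p$ of a generalized mean determines the class of distributions on which its bias correction works. For power means of positive order, the Hill estimator included, this class is exactly the classical third-order class within the SOC. For Lehmer means the governing condition is \TOC{p-1}, so larger orders tolerate rougher tails. Smoothing the threshold gives one estimator for all the conditions \TOC{q}, and the effect of the smoothing on the variance bound vanishes with the bandwidth.

We have not found the exact condition for the power mean of order zero, nor a replacement for \TOC{q} when $0<|q|<1$ and $F'$ vanishes on a set of positive measure. Our results are asymptotic. The finite-sample behaviour of \eqref{eq:SL}, and the choice of $k$, $m$ and $\kappa$ from the data, remain to be studied.

\end{document}
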